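\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rl}{R_{\mathrm{low}}}
\newcommand{\Rh}{R_{\mathrm{high}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{The optimal rank of MIONet: Approximating multiple-input operators via coverings of the product space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural operators with several input functions are often built from products of branch nets, one for each input. The universal approximation theorem of Jin, Meng and Lu for this architecture, MIONet, has a high-rank form and a low-rank form, and its proof uses a full product grid for both. Here, we determine how large each form has to be, for arbitrary compact input sets and Banach-valued operators with a prescribed modulus of continuity. We first prove that the low-rank form needs only as many terms as the covering number of the product of the input sets, up to a factor $1+\eta$ in the error and an overhead of lower order. For symmetric product metrics this holds uniformly in the number $n$ of inputs. We then prove a matching lower bound, which also applies to models that do not separate the inputs. The high-rank form is governed by a different quantity, the product of the covering numbers. These results give the logarithm of both optimal sizes with the exact leading constant when the entropies are regularly varying, and they identify the growth rate of the optimal rank for many identical inputs. An example shows that the optimal high-rank size can be the $n$th power of the optimal low-rank size to leading order, which is the largest possible gap.
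\end{abstract}

\section{Introduction}

Many tasks in scientific machine learning require the solution of a differential equation for a large number of different data. Operator learning addresses them by training one network to represent the map from the data to the solution. Its approximation theory starts with Chen and Chen \cite{chen} and now covers the deep operator network (DeepONet) \cite{lu} and many other neural operators \cite{kovachki}.

The data usually consist of several functions, such as a coefficient, a source and a boundary value. This leads to a continuous operator
\begin{equation*}
\G:K_1\times\cdots\times K_n\to Y,
\end{equation*}
where each $K_i$ is compact in a Banach space $X_i$ and $Y$ is a Banach space. Jin, Meng and Lu \cite[Theorem 1 and Corollary 1]{jin} proved that, if the $X_i$ have Schauder bases, then $\G$ is a uniform limit of models in which each input is processed by its own branch. In the \emph{high-rank} form, branches with $p_1,\dots,p_n$ outputs are combined by a full array of $p_1\cdots p_n$ elements of $Y$. In the \emph{low-rank} form, which is the default version of their network MIONet, the model is a sum of $p$ products. They obtain the second form by expanding the first, so that $p=p_1\cdots p_n$.

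The qualitative statement has since been extended. G\"odeke and Fernsel \cite{godeke} treat general encoders and decoders, and Ismailov \cite{ismailov} treats locally convex input spaces with no basis. On the quantitative side, Weihs and Schaeffer \cite{weihs} give upper and lower complexity bounds for two inputs. Yang et al.\ \cite{yang} give rates for any number of Sobolev inputs with a high-rank architecture, and Liu and Shen \cite{liu} bound model dimensions by widths and covering numbers. The lower bounds of \cite{lanthalerstuart,lanthaler} on weights and bits show that general Lipschitz operators need exponentially large models. Two results of classical approximation theory are particularly close to ours. Sukharev \cite{sukharev} (see \cite[Proposition 1]{novak}) showed that the covering radius determines the optimal error of recovery from function values on one metric space. Malykhin \cite{malykhin}, sharpening \cite{bazarkhanov}, found the order of approximation of smooth scalar functions on a cube by sums of products.

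These works do not decide whether separating the inputs costs anything, or whether the low-rank form is more efficient than the high-rank form. For fixed $n$, both questions concern the constant in front of the logarithm of the size, because a low-rank model of size $p$ is a high-rank model of size $p^n$. Estimates of that logarithm up to constants cannot answer them. In infinite dimensions, even a factor $2$ in the error typically changes the size by a power.

In this work we answer both questions, for the worst case over all output spaces. Let $N(\epsilon)$ be the covering number of $K_1\times\cdots\times K_n$, and let $\Pi(\epsilon)$ be the size of the smallest $\epsilon$-net that is a product grid. We show that the optimal sizes $\Rl$ and $\Rh$ of the two forms satisfy
\begin{equation*}
\log\Rl(\epsilon)\sim\log N(\epsilon),\qquad \log\Rh(\epsilon)\sim\log\Pi(\epsilon)\qquad(\epsilon\to0)
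\end{equation*}
whenever the right-hand sides are unbounded and regularly varying. This follows from non-asymptotic bounds that hold for all compact sets. The main step is to turn an arbitrary covering of the product, whose cells have no product structure, into a sum of nearly as many products. We also carry out this step with constants independent of $n$.

Section \ref{sec:theory} states the approximation theorems and the lemmas behind them. Section \ref{sec:method} translates them into statements about networks. In Section \ref{sec:examples} we work out three families of inputs, and Section \ref{sec:conclusions} records what remains open.

\section{Approximation theory}
\label{sec:theory}

All Banach spaces are real, $\log$ is the natural logarithm, and $|A|$ is the cardinality of $A$. Let $K_i\subset X_i$ be nonempty compact sets and $K=K_1\times\cdots\times K_n$. An \emph{encoder} is a continuous map $\varphi_i:K_i\to\R^{q_i}$. As in \cite{jin}, a \emph{high-rank model} of size $p_1\cdots p_n$ is a map
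\begin{equation}\label{eq:high}
v\mapsto\sum_{j_1=1}^{p_1}\cdots\sum_{j_n=1}^{p_n}g^1_{j_1}(\varphi_1(v_1))\cdots g^n_{j_n}(\varphi_n(v_n))\,u_{j_1\cdots j_n},
\end{equation}
and a \emph{low-rank model} of size $p$ is a map
\begin{equation}\label{eq:low}
v\mapsto\sum_{j=1}^{p}g^1_j(\varphi_1(v_1))\cdots g^n_j(\varphi_n(v_n))\,u_j .
\end{equation}
Here $p,p_i\ge1$, the branch functions $g^i_j$ belong to $C(\R^{q_i})$, and the coefficients belong to $Y$. The \emph{error} of a model is its uniform distance from $\G$ on $K$.

We explain the idea for binary inputs in Section \ref{sec:binary}, and set up moduli, covering numbers and encoders in Section \ref{sec:tools}. The main theorems follow in Section \ref{sec:main} and their ingredients in Section \ref{sec:analysis}. Proofs are collected in Appendix \ref{app:proofs}.

\subsection{Operators defined on binary inputs}
\label{sec:binary}

Let $K=\{0,1\}^n$, and let $\G$ be $1$-Lipschitz for the distance $\frac1n\sum_i|v_i-w_i|$. For $0<\epsilon<\frac12$, a product grid of covering radius $\epsilon$ has at least $2^{(1-\epsilon)n}$ points. An optimal covering code has only
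\begin{equation}\label{eq:code}
2^{(1-H(\epsilon))n+o(n)},\qquad H(\epsilon)=-\epsilon\log_2\epsilon-(1-\epsilon)\log_2(1-\epsilon),
\end{equation}
points \cite[Chapter 12]{cohen}. Evaluating $\G$ at the nearest codeword gives error $\epsilon$, but finding that codeword couples all the inputs.

Hamming spheres are better suited to \eqref{eq:low}. The Vandermonde matrix $(l^\sigma)$, with $1\le l\le n+1$ and $0\le\sigma\le n$, is invertible. Hence every function of $\sigma=\sum_i|v_i-z_i|$ has the form
\begin{equation*}
\sum_{l=1}^{n+1}c_l\prod_{i=1}^n l^{|v_i-z_i|},
\end{equation*}
and the indicator of a sphere costs only $n+1$ products. If we take slightly more random spheres than a covering needs, every point lies on nearly the same number of them. Their indicators, divided by a constant, then form an approximate partition of unity. The general case has two further difficulties: the sets $K_i$ differ from each other, and each of them may have a different complexity in different regions and at different scales.

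\subsection{Moduli, covering numbers and encoders}
\label{sec:tools}

\begin{definition}[Modulus]
Let $\rho_i$ be a continuous pseudometric on $K_i$. Let $\Omega$ be a norm on $\R^n$ that is nondecreasing in each variable on $[0,\infty)^n$ and equals $1$ at the standard unit vectors. Put
\begin{equation*}
\rho(v,w)=\Omega\big(\rho_1(v_1,w_1),\dots,\rho_n(v_n,w_n)\big).
\end{equation*}
An operator $\G:K\to Y$ is $\rho$-Lipschitz if $\norm{\G(v)-\G(w)}\le\rho(v,w)$ for all $v,w\in K$. We call $\Omega$ symmetric if it is invariant under permutations of the coordinates.
\end{definition}

Note that $\max_it_i\le\Omega(t)\le\sum_it_i$ for $t\in[0,\infty)^n$. Symmetry of $\Omega$ puts no condition on the $K_i$ or the $\rho_i$.

\begin{example}[H\"older operators]
We may take $\rho_i(v_i,w_i)=c_i\norm{v_i-w_i}^{\alpha_i}$ with $c_i>0$ and $0<\alpha_i\le1$, and any $\ell^q$ norm for $\Omega$.
\end{example}

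\begin{example}[Continuous operators]\label{exa:cont}
Let $\G$ be any continuous operator on $K$. Define $\rho_i(v_i,w_i)$ as the maximum of $\norm{\G(\dots,v_i,\dots)-\G(\dots,w_i,\dots)}$ over all common values of the other inputs. This pseudometric is continuous because $\G$ is uniformly continuous. Changing one input at a time shows that $\G$ is $\rho$-Lipschitz for $\rho=\sum_i\rho_i$.
\end{example}

Balls are always closed and centered in the set under consideration, and nets are subsets of that set.

\begin{definition}[Covering numbers]
Let $N_i(t)$ and $N(t)$ be the least numbers of balls of radius $t$ that cover $(K_i,\rho_i)$ and $(K,\rho)$, respectively. Put
\begin{equation*}
\Pi(\epsilon)=\min\{N_1(t_1)\cdots N_n(t_n):t\in[0,\infty)^n,\ \Omega(t)\le\epsilon\}.
\end{equation*}
\end{definition}

For $\epsilon>0$ we have $N_i(\epsilon)\le N(\epsilon)\le\Pi(\epsilon)\le\prod_jN_j(\epsilon/n)<\infty$. We measure the information lost by the encoders through
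\begin{equation*}
\gamma_i=\max\{\rho_i(v_i,w_i):\varphi_i(v_i)=\varphi_i(w_i)\},\qquad\gamma=\Omega(\gamma_1,\dots,\gamma_n).
\end{equation*}

\begin{property}[Encoders]\label{pro:enc}
\leavevmode
\begin{enumerate}[(i)]
\item Suppose that a nonempty family of bounded linear functionals separates the points of $K_i$. For every $\delta>0$, finitely many of them form an encoder with $\gamma_i\le\delta$.
\item For any encoders, there is a scalar $\rho$-Lipschitz function for which every model has error at least $\gamma/2$.
\end{enumerate}
\end{property}

Part (i) applies to the whole dual space, to point evaluations in a space of continuous functions, and to the coordinate functionals of a Schauder basis.

\begin{definition}[Optimal sizes]
$\Rl(\epsilon)$ is the least integer $R$ such that every $\rho$-Lipschitz operator, with values in any Banach space, has a low-rank model with bounded linear encoders, size at most $R$ and error at most $\epsilon$. We define $\Rh(\epsilon)$ in the same way with high-rank models.
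\end{definition}

Rewriting one form as the other gives
\begin{equation}\label{eq:trivial}
\Rl(\epsilon)\le\Rh(\epsilon)\le\Rl(\epsilon)^n.
\end{equation}

\subsection{Main theorems: Optimal sizes for multiple-input operators}
\label{sec:main}

In both theorems, $\epsilon>0$, $0<\eta\le\frac15$, and
\begin{equation*}
L=2+\sum_{i=1}^n\log_2N_i(\eta\epsilon/n).
\end{equation*}

\begin{theorem}\label{thm:upper}
For any encoders $\varphi_i$, there exist a positive integer $p$ and functions $g^i_j\in C(\R^{q_i})$ with the following property. For every Banach space $Y$ and every $\rho$-Lipschitz operator $\G:K\to Y$, there are $u_1,\dots,u_p\in Y$ such that
\begin{equation}\label{eq:main}
\sup_{v\in K}\norm{\G(v)-\sum_{j=1}^pg^1_j(\varphi_1(v_1))\cdots g^n_j(\varphi_n(v_n))\,u_j}\le(1+4\eta)\epsilon+\gamma .
\end{equation}
\begin{enumerate}[(i)]
\item We can always take
\begin{equation*}
p\le L^{8n\eta^{-1}\log(n/\eta)}\,N(\epsilon).
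\end{equation*}
\item If $\Omega$ is symmetric and $\theta>0$, we can take
\begin{equation*}
p\le C(\eta,\theta)\,\Pi(\eta\epsilon)^\theta\,N(\epsilon),
\end{equation*}
where $C(\eta,\theta)$ depends only on $\eta$ and $\theta$, and in particular not on $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
There exist a separable Banach space $Y$ and a $\rho$-Lipschitz operator $\G_*:K\to Y$ such that the following hold for all $\epsilon$, all $\eta$ and all encoders.
\begin{enumerate}[(i)]
\item Every low-rank model of $\G_*$ with error at most $\epsilon$ satisfies
\begin{equation*}
p\ge\frac{\eta}{4L}\,N\big((1+2\eta)\epsilon\big).
\end{equation*}
The same bound holds for every map with error at most $\epsilon$ and values in a subspace of dimension at most $p$, where $p\ge1$.
\item Every high-rank model of $\G_*$ with error at most $\epsilon$ satisfies
\begin{equation*}
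p_1\cdots p_n\ge\Big(\frac{\eta^2}{3L}\Big)^n\,\Pi\big((1+5\eta)\epsilon\big).
\end{equation*}
\end{enumerate}
\end{theorem}

By Example \ref{exa:cont} and Property \ref{pro:enc}(i), Theorem \ref{thm:upper} contains the universal approximation theorem of \cite{jin}. That no basis is needed for the qualitative statement is known \cite{ismailov}. What is new is the size $N(\epsilon)$ in place of the grid size $\Pi(\epsilon)$, together with its optimality. Also, the projection term in \cite[Theorem 2]{jin} depends on $\epsilon$, whereas $\gamma$ does not and is optimal within a factor $2$.

The bounds meet in two limits. Call a function $f$ \emph{regular} if $f(\epsilon)\to\infty$ as $\epsilon\to0$ and there is an $\alpha\ge0$ with $f(c\epsilon)/f(\epsilon)\to c^{-\alpha}$ for every $c>0$.

\begin{corollary}[High accuracy]\label{cor:accuracy}
Fix $K$ and $\rho$, and let $\epsilon\to0$.
\begin{enumerate}[(i)]
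\item If $\log N$ is regular, then $\log\Rl(\epsilon)\sim\log N(\epsilon)$.
\item If $\log\Pi$ is regular, then $\log\Rh(\epsilon)\sim\log\Pi(\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Many inputs]\label{cor:many}
Let $K_1=\dots=K_n=Z$ for a fixed compact set $Z$ with a continuous pseudometric $d$, and let $\rho(v,w)=\frac1n\sum_id(v_i,w_i)$. For every $\epsilon>0$, the following limits exist and agree:
\begin{equation*}
\lim_{n\to\infty}\frac1n\log\Rl(\epsilon)=\lim_{n\to\infty}\frac1n\log N(\epsilon).
\end{equation*}
\end{corollary}

For finite $Z$, the limit on the right is known to be the maximum of Shannon's rate--distortion function at distortion $\epsilon$ over all source distributions \cite[Chapter 9]{csiszar}. Thus the low-rank form attains the rate of optimal vector quantization, although each branch sees only one input.

\subsection{Detailed analysis}
\label{sec:analysis}

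Theorem \ref{thm:upper} rests on three lemmas. The first reduces the problem to a finite grid. It is the partition of unity argument of \cite[Lemma 1]{jin}, carried out in the range of the encoders.

\begin{lemma}[Reduction to a grid]\label{lem:grid}
Let $A_i$ be a finite $t_i$-net of $K_i$, let $A=A_1\times\cdots\times A_n$, and let $\tau>0$. There are compactly supported, continuous, piecewise linear functions $\psi^i_a:\R^{q_i}\to[0,1]$, $a\in A_i$, such that every $\rho$-Lipschitz $\G$ and every map $T:A\to Y$ satisfy
\begin{equation*}
\sup_{v\in K}\norm{\G(v)-\sum_{x\in A}\prod_{i=1}^n\psi^i_{x_i}(\varphi_i(v_i))\,T(x)}\le\max_{x\in A}\norm{\G(x)-T(x)}+\Omega(t)+\gamma+\tau .
\end{equation*}
\end{lemma}

A \emph{product} on $A$ is a function $x\mapsto h^1(x_1)\cdots h^n(x_n)$. If $T(x)=\sum_{j=1}^p\prod_ih^i_j(x_i)\,u_j$, then the approximant in Lemma \ref{lem:grid} is a low-rank model of size $p$, with $g^i_j=\sum_{a}h^i_j(a)\psi^i_a$. The choice $T=\G|_A$ gives a high-rank model of size $|A|$. With Property \ref{pro:enc}(i), it yields the grid bound implicit in \cite{jin}:
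\begin{equation}\label{eq:gridbound}
\Rh\big((1+\eta)\epsilon\big)\le\Pi(\epsilon).
\end{equation}

The second lemma splits one input set into a few parts on which counting gives nearly the right covering number, at several scales at once. It combines greedy covering \cite{lovasz} with the idea of partitioning a set into uniform parts \cite{anstv}.

\begin{lemma}[Uniform parts]\label{lem:uniform}
Let $A$ be a nonempty finite set, let $L\ge2+\log_2|A|$, and let $\mathcal B_1,\dots,\mathcal B_m$ be families of sets, each of which covers $A$. Then $A$ has a partition into at most $L^{m+1}$ parts with the following property. If $P$ is a part and $B\in\mathcal B_k$ meets $P$, then $P$ is covered by at most $2L^m|P|/|P\cap B|$ members of $\mathcal B_k$.
\end{lemma}

Lemma \ref{lem:uniform} loses a factor for every input, which is too much when there are many inputs with small nets. For those inputs we use the idea of Section \ref{sec:binary} instead. The proof of the next lemma borrows the method of types \cite{csiszar}, the variational argument for Lozanovskii's factorization \cite{lozanovskii}, and Ben-Or's interpolation trick for symmetric polynomials (see \cite{nisan}).

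\begin{lemma}[From coverings to products]\label{lem:sym}
Let $\Omega$ be symmetric and $0<\theta\le\frac15$. Suppose that a finite grid $A=A_1\times\cdots\times A_n\subset K$ is covered by $N_0$ balls of radius $\epsilon$ with centers in $A$. Then there are at most $C(\theta)N_0|A|^{6\theta}$ products on $A$ such that every $\rho$-Lipschitz $\G:A\to Y$ is within uniform distance $(1+2\theta)\epsilon$ of a combination of them with coefficients in $Y$.
\end{lemma}

We turn to the lower bounds. Bumps with disjoint supports lose a factor $2$ in the radius. We avoid this loss by letting the bumps overlap and by choosing an output norm that accounts for the overlap. The rank is then bounded through the trace, a standard device (see \cite{alon}).

Let $(Z,d)$ be a compact pseudometric space with covering numbers $N_Z$. For a nonempty finite $A\subset Z$ and $r>0$, let $D(A,r)$ be the largest number of points of $A$ in a ball of $Z$ of radius $r$. Define
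\begin{equation*}
F_{A,r}(v)=\big(\max\{r-d(v,a),0\}\big)_{a\in A}\in\R^A,\qquad\norm{y}_{A,r}=\max\Big\{\norm{y}_\infty,\frac{\norm{y}_1}{2D(A,r)}\Big\}.
\end{equation*}

\begin{lemma}[Overlapping bumps]\label{lem:trace}
\leavevmode
\begin{enumerate}[(i)]
\item In the norm $\norm{\cdot}_{A,r}$, the map $F_{A,r}$ is $1$-Lipschitz and bounded by $r$.
\item If $T:A\to\R^A$ has values in a subspace of dimension at most $p$ and $0\le s<r$, then
\begin{equation*}
\big|\{a\in A:\norm{F_{A,r}(a)-T(a)}_{A,r}\le s\}\big|\le p\,D(A,r)\,\frac{r+2s}{r-s}.
\end{equation*}
\item For all $r,\delta>0$, there is a set $A$ with $\dfrac{|A|}{D(A,r)}\ge\dfrac{N_Z(r+\delta)}{1+\log N_Z(\delta)}$.
\end{enumerate}
\end{lemma}

The space $Y$ in Theorem \ref{thm:lower} is built from these norms. For the usual output spaces, the classical packing argument shows that Theorem \ref{thm:upper} is still optimal within that factor $2$ in the error.

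\begin{property}[Standard output spaces]\label{pro:standard}
Suppose that $Y$ is an infinite-dimensional Hilbert space, or contains $\ell^1$ isometrically, as $C[0,1]$ does. For $\epsilon>0$ and $0<\eta\le\frac15$, there is a $\rho$-Lipschitz $\G:K\to Y$ whose low-rank models with error at most $\epsilon$ all have $p\ge\eta N(2(1+\eta)\epsilon)$.
\end{property}

\section{Consequences for operator regression}
\label{sec:method}

\paragraph{MIONet (low-rank).}
The branch functions in Theorem \ref{thm:upper} are continuous and piecewise linear with finitely many pieces. Every such function is exactly a ReLU network \cite[Theorem 2.1]{arora}. If $Y=C(K_0)$ for a compact $K_0\subset\R^d$, then a trunk net approximates $(u_1,\dots,u_p)$ to any accuracy. So the theorem bounds the common output dimension of the branch and trunk nets. The branches do not depend on $\G$, and one set of them serves all operators with the same modulus.

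\paragraph{MIONet (high-rank).}
By \eqref{eq:gridbound} and Theorem \ref{thm:lower}(ii), the grid construction of \cite{jin} is optimal to leading order for this form, under the hypothesis of Corollary \ref{cor:accuracy}(ii). One should take $p_i=N_i(t_i)$, where $t$ attains the minimum that defines $\Pi$ at a slightly smaller accuracy.

\paragraph{Connections to DeepONet.}
A DeepONet with concatenated inputs and $p$ trunk functions has values in a $p$-dimensional space, so Theorem \ref{thm:lower}(i) applies to it. In the settings of Corollaries \ref{cor:accuracy}(i) and \ref{cor:many}, its worst-case $\log p$ therefore has the same leading term as that of the low-rank MIONet.

\section{Examples}
\label{sec:examples}

In all three examples, $\Omega$ is the $\ell^1$ norm. Table \ref{tab:sizes} lists the results.

\begin{table}[htbp]
\centering
\begin{tabular}{c|ccc}
\toprule
Inputs & Limit & $\log\Rl(\epsilon)$ & $\log\Rh(\epsilon)$\\
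\midrule
Sobolev ellipsoids & $\epsilon\to0$ & $s\,n\,(n/\epsilon)^{1/s}$ & $s\,n\,(n/\epsilon)^{1/s}$\\
Sparse & $\epsilon\to0$ & $(n/\epsilon)^n$ & $n\,(n/\epsilon)^n$\\
Binary & $n\to\infty$ & $(1-H(\epsilon))\,n\log2$ & at least $(1-2\epsilon)\,n\log2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Leading terms of the optimal sizes.}}
\label{tab:sizes}
\end{table}

\subsection{Sobolev ellipsoids}

Let $s>0$ and $K_i=\{x\in\ell^2:\sum_kk^{2s}x_k^2\le1\}$, with the $\ell^2$ distance. It is known that $\log N_i(r)\sim sr^{-1/s}$ \cite{graf}; the centers can be moved into $K_i$ by metric projection. With $r=\epsilon/n$, this gives $\log\Pi(\epsilon)\le(1+o(1))\,snr^{-1/s}$.

For the converse, project each factor onto its first $d=\lfloor r^{-1/s}\rfloor$ coordinates, and let $\omega_d$ be the volume of the Euclidean unit ball of $\R^d$. The image of $K$ has volume $\omega_d^n(d!)^{-sn}$. By rounding radii up to positive multiples of $r/d$, we cover the image of a $\rho$-ball of radius $\epsilon$ by at most $(nd)^n$ products of Euclidean balls with mean radius at most $r(1+1/d)$. Each of these has volume at most $\omega_d^ne^nr^{nd}$, by the arithmetic--geometric mean inequality. Hence
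\begin{equation*}
\log N(\epsilon)\ge n\big(d\log(1/r)-s\log d!\big)-n\log(e\,n\,d)\ge snd-O(\log d).
\end{equation*}
Since $N\le\Pi$, Corollary \ref{cor:accuracy} gives the first row of Table \ref{tab:sizes}.

\subsection{Sparse inputs}

Let $K_i=\{0\}\cup\{s_ke_k:k\ge1\}\subset c_0$ with the supremum distance, where $s_k=(\log(k+1))^{-1/n}$. The point $s_ke_k$ is at distance at least $s_k$ from every other point. Therefore
\begin{equation*}
N_i(r)=1+|\{k:s_k>r\}|=\lceil\exp(r^{-n})\rceil-1 .
\end{equation*}
So $\log N_i(r)=r^{-n}+O(1)$ uniformly in $r>0$, and convexity gives $\log\Pi(\epsilon)=n(n/\epsilon)^n+O(1)$.

To cover $K$, replace the components of $v$ by zero in order of increasing norm, as long as the removed norms sum to at most $\epsilon$. If the $j$th replacement is the first that fails, the remaining $n-j+1$ components have norm greater than $\epsilon/j$. Thus
\begin{equation*}
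N(\epsilon)\le1+2^n\max_{1\le j\le n}\exp\big((n-j+1)(j/\epsilon)^n\big)=1+2^n\exp\big((n/\epsilon)^n\big),
\end{equation*}
because $(l+1)(1-l/n)^n\le(l+1)e^{-l}\le1$ for $l=n-j$. Conversely, let $s_k>\epsilon/n$. A ball of radius $\epsilon$ contains $(s_ke_k,\dots,s_ke_k)$ only if some component of its center equals $s_ke_k$. Hence $N(\epsilon)\ge(N_1(\epsilon/n)-1)/n$. Corollary \ref{cor:accuracy} now gives the second row of the table, and so
\begin{equation*}
\Rh(\epsilon)=\Rl(\epsilon)^{\,n-o(1)} .
\end{equation*}
By \eqref{eq:trivial}, no larger gap is possible.

\subsection{Binary inputs}

In the setting of Section \ref{sec:binary}, Corollary \ref{cor:many} and \eqref{eq:code} give $\Rl(\epsilon)=2^{(1-H(\epsilon))n+o(n)}$. For the high-rank form, take $\G(v)=(v_1/n,\dots,v_n/n,2n^2+1)$ in $\R^{n+1}$ with the $\ell^1$ norm, and a model $\tilde\G$ with error at most $\epsilon<\frac12$.

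Suppose that $p_i=1$, and let $v,w$ differ only in the $i$th input. Then $\tilde\G(v)$ and $\tilde\G(w)$ are collinear, and their last coordinates show that $\tilde\G(w)=\kappa\tilde\G(v)$ with $|\kappa-1|\le1/(2n^2)$. Their $i$th coordinates are bounded by $2$, so they differ by at most $1/n^2$. The error in the $i$th coordinate, averaged over $K$, is therefore at least $(1-1/n)/(2n)$. It follows that at most $2\epsilon n+1$ indices have $p_i=1$, and
\begin{equation*}
\Rh(\epsilon)\ge2^{(1-2\epsilon)n-1}.
\end{equation*}
Since $H(\epsilon)>2\epsilon$, the low-rank form is exponentially smaller.

\section{Conclusions}
\label{sec:conclusions}

The two forms of the MIONet approximation theorem are equivalent as density statements, but their costs differ. The low-rank form is governed by the covering number of the product of the input sets, and the high-rank form by the best product grid. Under the hypotheses of the two corollaries, the low-rank form is optimal to leading order among all models with values in a finite-dimensional subspace.

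Our bounds concern the number of terms, and not the number of weights inside the branches. The exact constants refer to the worst case over all output spaces. For a fixed Hilbert space or for $C[0,1]$, a factor $2$ in the error remains open, and for scalar outputs the rank can be smaller \cite{malykhin}. We also do not know whether Theorem \ref{thm:upper}(ii) holds without the symmetry of $\Omega$.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Property \ref{pro:enc}.}
(i) The compact set $\{(v,w)\in K_i^2:\rho_i(v,w)\ge\delta\}$ is covered by the open sets $\{\ell(v)\ne\ell(w)\}$, where $\ell$ runs through the family. A finite subcover gives the encoder.

(ii) Choose $v_i,w_i$ attaining $\gamma_i$ for every $i$. The function $\rho(\cdot,w)$ equals $\gamma$ at $v$ and $0$ at $w$, while every model takes the same value at these two points. \qed

\paragraph{Proof of Lemma \ref{lem:grid}.}
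By compactness, there is a $\kappa>0$ such that, for all $i$ and $v_i,w_i\in K_i$,
\begin{equation*}
\norm{\varphi_i(v_i)-\varphi_i(w_i)}_2\le\kappa\quad\Longrightarrow\quad\rho_i(v_i,w_i)\le\gamma_i+\tau/n .
\end{equation*}
Take a locally finite triangulation of $\R^{q_i}$ with simplices of diameter at most $\kappa/2$. Its nodal hat functions sum to $1$, and only finitely many have a support that meets $\varphi_i(K_i)$. For each of these, choose $w_i\in K_i$ with $\varphi_i(w_i)$ in the support, and assign the hat function to one point $a\in A_i$ with $\rho_i(w_i,a)\le t_i$. Let $\psi^i_a$ be the sum of the hat functions assigned to $a$.

For $v_i\in K_i$, the numbers $\psi^i_a(\varphi_i(v_i))$ sum to $1$ and vanish unless $\rho_i(v_i,a)\le t_i+\gamma_i+\tau/n$. So the approximant at $v$ is a convex combination of values $T(x)$ with $\rho(v,x)\le\Omega(t)+\gamma+\tau$. The triangle inequality gives the claim. \qed

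\paragraph{Proof of Lemma \ref{lem:uniform}.}
We extract one part from an arbitrary nonempty $A'\subset A$. For each $k$, cover $A'$ greedily: choose a member of $\mathcal B_k$ that contains the most uncovered points, call these points a batch, and repeat. The batch sizes do not increase. Give each point the $k$th label $\lfloor\log_2b\rfloor$, where $b$ is the size of its batch. Each label takes at most $L$ values. Hence the set $P$ of points with the most frequent label vector $(\ell_1,\dots,\ell_m)$ satisfies $|P|\ge L^{-m}|A'|$.

Fix $k$. At most $2^{-\ell_k}|A'|$ batches have label $\ell_k$, and they cover $P$. When the first of them was chosen, all of $P$ was uncovered. The greedy rule therefore gives $|P\cap B|<2^{\ell_k+1}$ for every $B\in\mathcal B_k$. If $B$ meets $P$, then
\begin{equation*}
2^{-\ell_k}|A'|\le\frac{2|A'|}{|P\cap B|}\le\frac{2L^m|P|}{|P\cap B|}.
\end{equation*}
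Now start from $A'=A$, remove $P$, and repeat. After $j$ steps, at most $|A|\exp(-jL^{-m})$ points remain. So there are at most $1+L^m\log|A|\le L^{m+1}$ parts. \qed

\paragraph{Proof of Lemma \ref{lem:sym}.}
We discard the factors with $|A_i|=1$. The restriction of $\Omega$ to the other coordinates is still symmetric, and if no factor remains there is nothing to prove. Put $\lambda_i=\log|A_i|\ge\log2$ and $\Lambda=\sum_i\lambda_i=\log|A|$. Then $n\le2\Lambda$.

\medskip\noindent\emph{Step 1: A bounded number of scales.}
Let $b$ maximize $\sum_i\lambda_i\log b_i$ on $\{b\in(0,\infty)^n:\Omega(b)\le1\}$. The maximizer exists, and it is unique by strict concavity. By symmetry, $b_i=b_j$ whenever $|A_i|=|A_j|$. Differentiating along the segment from $b$ to a nonnegative point of the unit ball gives
\begin{equation}\label{eq:loz}
\sum_i\lambda_it_i/b_i\le\Lambda\,\Omega(t),\qquad t\in[0,\infty)^n .
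\end{equation}
Set $\delta_i=\theta\epsilon b_i$ and $m=\lceil\theta^{-3}\rceil$. The \emph{level} $k_i(x_i,z_i)$ of two points of $A_i$ is the least $k\in\{1,\dots,m\}$ with $\rho_i(x_i,z_i)\le k\delta_i$, or $\infty$ if there is none. Call $x,z\in A$ \emph{close} if all their levels are finite and
\begin{equation*}
\Omega\big(k_1(x_1,z_1)\delta_1,\dots,k_n(x_n,z_n)\delta_n\big)\le(1+\theta)\epsilon .
\end{equation*}

Suppose that $\rho(x,z)\le\epsilon$, and let $I$ be the set of indices of infinite level. By \eqref{eq:loz}, $m\theta\sum_{i\in I}\lambda_i\le\Lambda$, and so
\begin{equation}\label{eq:I}
\sum_{i\in I}\lambda_i\le\theta^2\Lambda .
\end{equation}
Replace $z_i$ by $x_i$ for $i\in I$. The new levels satisfy $k_i\delta_i\le\rho_i(x_i,z_i)+\delta_i$, so the new point is close to $x$. The number of sets $I$ that satisfy \eqref{eq:I} is at most
\begin{equation*}
\sum_{I\subset\{1,\dots,n\}}\exp\Big(\theta\Lambda-\frac1\theta\sum_{i\in I}\lambda_i\Big)=e^{\theta\Lambda}\prod_i\big(1+e^{-\lambda_i/\theta}\big)\le\exp\big(\theta\Lambda+n2^{-1/\theta}\big)\le e^{3\theta\Lambda},
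\end{equation*}
since $2^{-1/\theta}\le\theta$. Let $S$ consist of all points of $A$ that agree with one of the $N_0$ centers outside such a set $I$. Then every $x\in A$ is close to a point of $S$, and
\begin{equation}\label{eq:S}
|S|\le N_0e^{3\theta\Lambda}e^{\theta^2\Lambda}\le N_0e^{4\theta\Lambda}.
\end{equation}

\medskip\noindent\emph{Step 2: Large factors.}
Choose an integer $a_0=a_0(\theta)\ge2$ such that $(2+\log_2a)^{4m}\le a^\theta$ for all $a>a_0$. Call $i$ \emph{large} if $|A_i|>a_0$, and \emph{small} otherwise. Write $x=(x',x'')\in A'\times A''$ for the small and the large components; an empty product of sets is a single point. For each large $i$, apply Lemma \ref{lem:uniform} to $A_i$, with $L_i=2+\log_2|A_i|$ and with $\mathcal B_k$ the balls of $A_i$ of radius $k\delta_i$. Since $2m\le L_i^m$,
\begin{equation}\label{eq:large}
\prod_{i\text{ large}}L_i^{m+1}\cdot2mL_i^m\le\prod_{i\text{ large}}L_i^{4m}\le e^{\theta\Lambda}.
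\end{equation}

\medskip\noindent\emph{Step 3: Small factors.}
Identify each small $A_i$ with $\{1,\dots,|A_i|\}$. The \emph{kind} of $i$ is the pair consisting of $|A_i|$ and the function $k_i(\cdot,\cdot)$. The number of possible kinds depends only on $\theta$. Let $\Gamma$ be the group of permutations of the small indices that preserve kinds. It acts on $A'$, and diagonally on $A'\times A'$. Indices of one kind have the same $\delta_i$, so this action only permutes the numbers $k_i(x_i,z_i)\delta_i$.

Let $c=c(\theta)$ be the number of possible triples consisting of a kind and two elements of $\{1,\dots,a_0\}$, and number them $0,\dots,c-1$. Two pairs in $A'\times A'$ lie in the same orbit exactly when each triple $(\text{kind of }i,x_i,z_i)$ occurs equally often in both. Put $\sigma_i(x_i,z_i)=(n+1)^\nu$, where $\nu$ is the number of this triple, and put $V=(n+1)^c$. Then the orbit of $(x',z')$ is determined by
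\begin{equation*}
\sigma(x',z')=\sum_{i\text{ small}}\sigma_i(x_i,z_i)\in\{0,\dots,V-1\}.
\end{equation*}
Every function of $\sigma$ is a linear combination of the functions $l^\sigma=\prod_il^{\sigma_i}$, $l=1,\dots,V$, because the Vandermonde matrix is invertible. Hence there are at most $V$ orbits $J\subset A'\times A'$, and for fixed $z'$ the indicator $x'\mapsto\one_J(x',z')$ is a sum of $V$ products. The point $z'=(1,\dots,1)$ is fixed by $\Gamma$. Using it, we see that there are at most $V$ orbits $O\subset A'$, and that each $\one_O$ is a sum of $V$ products.

\medskip\noindent\emph{Step 4: One orbit and one product of parts.}
Fix an orbit $O\subset A'$ and a product $P=\prod_{i\text{ large}}P_i$ of parts from Step 2. Assign to each $x\in O\times P$ a close point $z\in S$. Classify $x$ by $z$, by the orbit $J$ of $(x',z')$, and by its levels $k_i$ at the large indices. From now on, $(z,J,(k_i))$ denotes a largest class. Put
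\begin{equation*}
\beta=\frac{|\{x'\in O:(x',z')\in J\}|}{|O|}>0,\qquad D_i=|\{x_i\in P_i:\rho_i(x_i,z_i)\le k_i\delta_i\}|\ge1 .
\end{equation*}
The class has at most $\beta|O|\prod_iD_i$ elements, so the pigeonhole principle gives
\begin{equation*}
\beta\prod_{i\text{ large}}D_i\ge\frac{1}{|S|V}\prod_{i\text{ large}}\frac{|P_i|}{m}.
\end{equation*}
By Lemma \ref{lem:uniform}, each $P_i$ has a partition into at most $2L_i^m|P_i|/D_i$ sets, each contained in a ball of radius $k_i\delta_i$. The products of these sets partition $P$ into $W$ cells, where
\begin{equation}\label{eq:W}
W\le\beta|S|V\prod_{i\text{ large}}2mL_i^m .
\end{equation}
For a cell $E$, let $z_E\in A''$ consist of the centers of the corresponding balls. The chosen class contains a point close to $z$, and $\Omega$ is symmetric and monotone. Therefore
\begin{equation}\label{eq:near}
(x',y')\in J,\ x''\in E\quad\Longrightarrow\quad\rho\big((x',x''),(y',z_E)\big)\le(1+\theta)\epsilon .
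\end{equation}

\medskip\noindent\emph{Step 5: An approximate partition of unity on $O$.}
Put $\tau=\theta/(a_0m+4)$ and $M=\lceil3\tau^{-2}\beta^{-1}(\Lambda+1)\rceil$. Let $y_l=\pi_lz'$ for independent uniform elements $\pi_1,\dots,\pi_M$ of $\Gamma$, and define
\begin{equation*}
h_l(x')=\frac{\one_J(x',y_l)}{M\beta}.
\end{equation*}
These functions vanish outside $O$. For $x'\in O$, the point $\pi_l^{-1}x'$ is uniform on $O$, so $(x',y_l)\in J$ with probability $\beta$. By Chernoff's inequality,
\begin{equation*}
\mathbb P\Big(\Big|\sum_lh_l(x')-1\Big|>\tau\Big)\le2e^{-\tau^2M\beta/3}<\frac1{|A|}.
\end{equation*}
We can thus fix $y_1,\dots,y_M$ such that $|\sum_lh_l-1|\le\tau$ everywhere on $O$.

\medskip\noindent\emph{Step 6: The approximant.}
Since the $h_l$ do not sum exactly to $1$, we subtract local base values. In each small $A_i$, join two points if their level is finite. A \emph{block} is a subset of $A'$ that is a product of connected components of these graphs. Two points of one block satisfy $\rho_i\le a_0m\delta_i$ for every small $i$. If $h_l(x')\ne0$, then $x'$ and $y_l$ lie in the same block. So $O$ is covered by the blocks that contain some $y_l$, and there are at most $M$ of these. Choose a point $y_Q$ in each such block $Q$, and set
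\begin{equation*}
T_{O,P}(x)=\sum_E\sum_Q\one_E(x'')\Big[\one_O(x')\one_Q(x')\,\G(y_Q,z_E)+\sum_{l:\,y_l\in Q}h_l(x')\big(\G(y_l,z_E)-\G(y_Q,z_E)\big)\Big].
\end{equation*}
This map vanishes outside $O\times P$. For $x'\in O\cap Q$ and $x''\in E$,
\begin{equation*}
\G(x)-T_{O,P}(x)=\sum_lh_l(x')\big(\G(x)-\G(y_l,z_E)\big)+\Big(1-\sum_lh_l(x')\Big)\big(\G(x)-\G(y_Q,z_E)\big).
\end{equation*}
Estimating the small and the large indices separately gives $\rho(x,(y_Q,z_E))\le a_0m\theta\epsilon+(1+\theta)\epsilon$. Together with \eqref{eq:near}, this yields
\begin{equation*}
\norm{\G(x)-T_{O,P}(x)}\le(1+\tau)(1+\theta)\epsilon+\tau(a_0m+2)\epsilon\le(1+2\theta)\epsilon .
\end{equation*}
The sets $O\times P$ partition $A$, so $T=\sum_{O,P}T_{O,P}$ has the required accuracy.

It remains to count. The functions $\one_E$ and $\one_Q$ are products. By Step 3, $T_{O,P}$ uses at most $2MWV$ products, and they do not depend on $\G$. We have $M\le4\tau^{-2}\beta^{-1}(\Lambda+1)$, and there are at most $V\prod_{i\text{ large}}L_i^{m+1}$ pairs $(O,P)$. By \eqref{eq:S}, \eqref{eq:large} and \eqref{eq:W}, the total number of products is at most
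\begin{equation*}
8\tau^{-2}(\Lambda+1)V^3N_0e^{5\theta\Lambda}.
\end{equation*}
Since $V\le(2\Lambda+1)^c$, and $\tau$ and $c$ depend only on $\theta$, this is at most $C(\theta)N_0e^{6\theta\Lambda}$. \qed

\paragraph{Proof of Lemma \ref{lem:trace}.}
Write $F=F_{A,r}$ and $D=D(A,r)$.

(i) The vector $F(v)$ has at most $D$ nonzero entries, each at most $r$. The vector $F(v)-F(w)$ has at most $2D$ nonzero entries, each of absolute value at most $d(v,w)$.

(ii) Let $U$ be the set in question, which we may assume is nonempty. The matrix $(T(a)_b)_{a,b\in U}$ has rank at most $p$, and so at most $p$ nonzero eigenvalues, counted with multiplicity. Its diagonal entries are at least $r-s$. Its absolute row sums are at most
\begin{equation*}
\norm{F(a)}_1+\norm{T(a)-F(a)}_1\le D(r+2s),
\end{equation*}
and this number bounds the modulus of every eigenvalue. Taking the trace gives $|U|(r-s)\le pD(r+2s)$.

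(iii) Let $A_0$ be a $\delta$-net with $N_Z(\delta)$ points, and let $\beta\in(0,1]$ be the minimum of $D(A,r)/|A|$ over all nonempty $A\subset A_0$. In a greedy covering of $A_0$ by balls of radius $r$, each ball covers at least a fraction $\beta$ of the remaining points. So at most $1+\beta^{-1}\log|A_0|$ balls are used. Enlarging them by $\delta$ gives $N_Z(r+\delta)\le\beta^{-1}(1+\log N_Z(\delta))$. A minimizing set $A$ has the stated property. \qed

\paragraph{Proof of Theorem \ref{thm:upper}.}
In both parts, we find $t_i$-nets $A_i$ with $\Omega(t)\le\eta\epsilon$, and $p$ products on $A=\prod_iA_i$ whose combinations approximate every $\rho$-Lipschitz operator on $A$ within $(1+2\eta)\epsilon$. Lemma \ref{lem:grid} with $\tau=\eta\epsilon$ then gives \eqref{eq:main}.

(i) Let $\delta=\eta\epsilon/n$, and let $A_i$ be a $\delta$-net with $N_i(\delta)$ points. Put
\begin{equation*}
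r_k=\delta(1+\eta)^{k-1}\quad(1\le k\le m),\qquad m=1+\Big\lceil\frac{\log(n/\eta)}{\log(1+\eta)}\Big\rceil\le\frac2\eta\log\frac n\eta ,
\end{equation*}
so that $r_m\ge\epsilon$. Apply Lemma \ref{lem:uniform} to each $A_i$, with $\mathcal B_k$ the balls of $K_i$ of radius $r_k$. Fix a product $P=P_1\times\cdots\times P_n$ of parts, and an $\epsilon$-net of $K$ with $N(\epsilon)$ points.

Assign to each $x\in P$ a point $z$ of this net with $\rho(x,z)\le\epsilon$, and the least indices $k_i$ with $\rho_i(x_i,z_i)\le r_{k_i}$. Then $r_{k_i}\le(1+\eta)\rho_i(x_i,z_i)+\delta$, and so
\begin{equation}\label{eq:radii}
\Omega(r_{k_1},\dots,r_{k_n})\le(1+2\eta)\epsilon .
\end{equation}
Take the most frequent value of $(z,k_1,\dots,k_n)$, and let $D_i$ be the number of points of $P_i$ within distance $r_{k_i}$ of $z_i$. Then $\prod_iD_i\ge|P|/(m^nN(\epsilon))$. By Lemma \ref{lem:uniform}, $P_i$ has a partition into at most $2L^m|P_i|/D_i$ sets, each contained in a ball of radius $r_{k_i}$. The products of these sets partition $P$ into at most $(2mL^m)^nN(\epsilon)$ cells. By \eqref{eq:radii}, each cell $E$ lies within distance $(1+2\eta)\epsilon$ of a point $z_E\in K$.

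There are at most $L^{(m+1)n}$ sets $P$, and $2m\le L^m$. So we have partitioned $A$ into at most $L^{4mn}N(\epsilon)$ cells. Their indicators are products, and $T=\sum_E\one_E\,\G(z_E)$ has the required accuracy.

(ii) Choose $t_i$-nets with $\Omega(t)\le\eta\epsilon$ and $|A|=\Pi(\eta\epsilon)$. Move the centers of an optimal $\epsilon$-covering of $K$ to nearest points of $A$. This covers $A$ by $N(\epsilon)$ balls of radius $(1+\eta)\epsilon$ with centers in $A$. Apply Lemma \ref{lem:sym} with $\theta'=\min\{\theta/6,\eta/3\}$. It gives at most $C(\theta')N(\epsilon)\Pi(\eta\epsilon)^\theta$ products, and accuracy $(1+2\theta')(1+\eta)\epsilon\le(1+2\eta)\epsilon$. \qed

\paragraph{Proof of Theorem \ref{thm:lower}.}
For a compact pseudometric space $Z$, let $Y_Z$ be the $\ell^\infty$-sum of the spaces $(\R^A,\norm{\cdot}_{A,r})$ over all nonempty finite $A\subset Z$ and all $0<r\le1+\diam Z$. By Lemma \ref{lem:trace}(i), $\Phi_Z=(F_{A,r})_{A,r}$ is a $1$-Lipschitz map from $Z$ to $Y_Z$. Define
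\begin{equation*}
\G_*(v)=\big(\Phi_K(v),\Phi_{K_1}(v_1),\dots,\Phi_{K_n}(v_n)\big)\in Y_K\times Y_{K_1}\times\cdots\times Y_{K_n},
\end{equation*}
where the product carries the norm $\max\{\norm{y_0},\Omega(\norm{y_1},\dots,\norm{y_n})\}$. Then $\G_*$ is $\rho$-Lipschitz. Let $Y$ be the closed span of its compact range, which is separable.

(i) Put $r=(1+\eta)\epsilon$. If $r\ge\diam K$, then $N((1+2\eta)\epsilon)=1$ and the bound is trivial. Otherwise, apply Lemma \ref{lem:trace}(iii) with $\delta=\eta\epsilon$. Since $1+\log N(\eta\epsilon)\le L$, we get $A\subset K$ with $|A|/D(A,r)\ge N((1+2\eta)\epsilon)/L$. Let $T$ be the $(A,r)$-coordinate of the $Y_K$-component of the approximating map. Lemma \ref{lem:trace}(ii) with $s=\epsilon$ gives $|A|\le pD(A,r)(3+\eta)/\eta$, and the claim follows.

(ii) Put $\delta=\eta\epsilon/n$. Let $r_i$ be the largest positive multiple of $\delta$ with $N_i(r_i+\delta)>3Lp_i/\eta^2$, and let $r_i=0$ if there is none. In both cases,
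\begin{equation}\label{eq:pi}
N_i(r_i+2\delta)\le3Lp_i/\eta^2 .
\end{equation}
If $r_i>0$, then $r_i<\diam K_i$, and Lemma \ref{lem:trace}(iii) gives $A_i\subset K_i$ with $|A_i|/D(A_i,r_i)>3p_i/\eta^2$. If $r_i=0$, let $A_i$ be a single point. Let $v$ be uniformly distributed on $\prod_iA_i$, and let $E_i(v)$ be the norm of the $Y_{K_i}$-component of the error at $v$.

Suppose that $r_i>0$, and fix all inputs except $v_i$. As a function of $v_i$, the model \eqref{eq:high} has values in a subspace of dimension at most $p_i$. Apply Lemma \ref{lem:trace}(ii) to its $(A_i,r_i)$-coordinate with $s=(1-\eta)r_i$. It shows that $E_i(v)\le s$ holds for at most a fraction $\eta$ of the points $v_i\in A_i$. Hence $\mathbb E E_i\ge(1-\eta)^2r_i$, and this is trivially true when $r_i=0$. By the convexity and monotonicity of $\Omega$,
\begin{equation*}
\epsilon\ge\mathbb E\,\Omega(E_1,\dots,E_n)\ge\Omega(\mathbb EE_1,\dots,\mathbb EE_n)\ge(1-\eta)^2\,\Omega(r_1,\dots,r_n).
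\end{equation*}
For $\eta\le\frac15$ we have $(1-\eta)^{-2}\le1+3\eta$. So $t_i=r_i+2\delta$ satisfies $\Omega(t)\le(1+5\eta)\epsilon$. Multiplying the inequalities \eqref{eq:pi} gives $\Pi((1+5\eta)\epsilon)\le(3L/\eta^2)^np_1\cdots p_n$. \qed

\paragraph{Proof of Corollary \ref{cor:accuracy}.}
(i) Fix $\eta$, and let $\alpha$ be the index of $\log N$. Since $L\le2+n\log_2N(\eta\epsilon/n)=O(\log N(\epsilon))$, we have $\log L=o(\log N(\epsilon))$. By Property \ref{pro:enc}(i), there are bounded linear encoders with $\gamma\le\eta\epsilon$. Theorems \ref{thm:upper}(i) and \ref{thm:lower}(i) then give
\begin{equation*}
(1+2\eta)^{-\alpha}\le\liminf_{\epsilon\to0}\frac{\log\Rl(\epsilon)}{\log N(\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log\Rl(\epsilon)}{\log N(\epsilon)}\le(1+5\eta)^\alpha .
\end{equation*}
Now let $\eta\to0$.

(ii) We argue in the same way, using \eqref{eq:gridbound}, Theorem \ref{thm:lower}(ii), and $L\le2+n\log_2\Pi(\eta\epsilon/n)$. \qed

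\paragraph{Proof of Corollary \ref{cor:many}.}
Here $\rho_i=d/n$ and $\Omega$ is the $\ell^1$ norm. Write $N^{(n)}$ for the covering number of $Z^n$. Concatenating nets gives
\begin{equation*}
N^{(n+n')}(\epsilon)\le N^{(n)}(\epsilon)N^{(n')}(\epsilon),\qquad N^{(2n)}\Big(\frac{\epsilon+\epsilon'}2\Big)\le N^{(n)}(\epsilon)N^{(n)}(\epsilon').
\end{equation*}
By the first inequality, $h(\epsilon)=\lim_n\frac1n\log N^{(n)}(\epsilon)$ exists and is finite. By the second, $h$ is midpoint convex. It is also monotone, and hence continuous on $(0,\infty)$.

We have $\Pi(\eta\epsilon)\le N_Z(\eta\epsilon)^n$ and $L=2+n\log_2N_Z(\eta\epsilon)$. Theorem \ref{thm:upper}(ii) with $\gamma\le\eta\epsilon$, and Theorem \ref{thm:lower}(i), give for all $\epsilon>0$
\begin{equation*}
\limsup_{n\to\infty}\frac{\log\Rl((1+5\eta)\epsilon)}n\le h(\epsilon)+\theta\log N_Z(\eta\epsilon),\qquad\liminf_{n\to\infty}\frac{\log\Rl(\epsilon)}n\ge h((1+2\eta)\epsilon).
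\end{equation*}
In the first inequality, let $\theta\to0$ and replace $\epsilon$ by $\epsilon/(1+5\eta)$. Then let $\eta\to0$ in both. \qed

\paragraph{Proof of Property \ref{pro:standard}.}
Put $r=(1+\eta)\epsilon$, and let $A\subset K$ be a maximal set with mutual distances greater than $2r$. Then $N(2r)\le|A|<\infty$. Let $(e_a)_{a\in A}$ be orthonormal vectors, or distinct unit basis vectors of $\ell^1\subset Y$. Define
\begin{equation*}
\G(v)=\sum_{a\in A}\max\{r-\rho(v,a),0\}\,e_a .
\end{equation*}
At most one term is nonzero at each point. If different terms $a,b$ are nonzero at $v,w$, then $\norm{\G(v)-\G(w)}\le2r-\rho(v,a)-\rho(w,b)\le\rho(v,w)$. The other cases are immediate, so $\G$ is $\rho$-Lipschitz.

Let a model $\tilde\G$ with error at most $\epsilon$ have values in a subspace $Y_0$ of dimension at most $p$. In the Hilbert case,
\begin{equation*}
|A|\epsilon^2\ge\sum_a\operatorname{dist}(re_a,Y_0)^2\ge r^2(|A|-p),
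\end{equation*}
so $p\ge(1-(1+\eta)^{-2})|A|\ge\eta|A|$. In the other case, $\norm{\sum_ac_a\tilde\G(a)}\ge(r-\epsilon)\sum_a|c_a|$ for all scalars $c_a$. So the vectors $\tilde\G(a)$ are linearly independent, and $p\ge|A|$. \qed

\end{document}
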